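\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dv}{div}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Network-Assisted Estimation for Large-dimensional Factor Models\\ with Exact Dominance over Principal Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

A network on the series of a large panel can sharpen the estimate of a factor model, but a wrong network can damage it. We show that the damage can be ruled out exactly. Suppose that $p$ series are observed over $T$ periods, and that $T$ and $p/T$ exceed a constant. For every network we construct a data-driven estimator of the common components whose risk is strictly smaller than that of principal components, at every value of the factors and loadings. Its risk is also within a factor $1+\epsilon$ of that of the best network-penalized estimator, up to a remainder of unavoidable order. The factors may be arbitrarily weak. The errors are sub-Gaussian and stationary, with unknown serial and cross-sectional dependence. The result extends to any dictionary of linear smoothers. Without stationarity, such a guarantee has a sharp limit. If the serial covariance is only known to have eigenvalues in $[1,\kappa]$, an estimator that never loses to principal components can guarantee, under a correct network, the fraction $(1-2/\kappa)_+^2$ of their risk and no smaller fraction. A harmless improvement in rate is therefore possible for $\kappa<2$ and impossible for $\kappa>2$.

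\section{Introduction}

Factor models summarize a large panel by a few latent series, and they are a standard tool in asset pricing and macroeconomic forecasting. The approximate factor model of \cite{CR} allows weakly dependent errors, and principal component analysis (PCA) is its default estimator \cite{Bai}. When there are many more series than periods, most of the error of PCA lies in the loadings. Much work therefore brings further structure to PCA, such as linear constraints \cite{TT}, covariates \cite{FLW}, temporal weights \cite{LY} or related data sets \cite{BNIM,MGMD}.

Yu, He, Zhang and Zhu \cite{YHZZ} proposed to use an observed network, through a Laplacian or a Projection penalty on the loadings. They sought two properties at once: a faster rate when the network is right, and no loss against PCA when it is wrong. Their theory gives both at the level of rates, for strong factors, with tuning parameters that depend on the unknown loadings. Their practical rule is a $C_L$ criterion, which is motivated by independent errors and comes without a theorem. The basic question remains. Can a rule that sees only the data take the full benefit of a network and yet never lose to PCA?

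Two lines of work come close. The first is model selection \cite{Mallows,Kneip,BM,BSW}. It gives oracle inequalities, but their remainders are positive, so they do not exclude a loss against the baseline. The same is true of the recent theory of transfer learning for singular subspaces \cite{MGMD}, which gives minimax rates and asymptotically optimal tuning under independent noise. The second is Stein estimation \cite{Stein56,JS,EM,George,MS}. It gives exact dominance, but over the raw observation rather than over its truncated singular value decomposition. Shrinkage towards a restricted estimator is known to give asymptotic dominance in regular models of fixed dimension \cite{BHansen,CLS}. Asymptotic improvements on PCA by shrinking singular values or eigenvectors are given in \cite{GD,Shk}, and unbiased risk estimates under white Gaussian noise in \cite{CST,MCWZ,NHansen}. We know of no finite-sample dominance over PCA under unknown dependence, and of none that is combined with an oracle inequality.

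This paper makes three contributions. Firstly, we give one estimator that strictly dominates PCA and satisfies an oracle inequality with leading constant $1+\epsilon$ (Theorem \ref{thm1}). It needs no condition on the network, the loadings or the strength of the factors. In particular, it attains from the data the rate that \cite{YHZZ} obtains by oracle tuning, and it is minimax in rate on every graph. Secondly, we find the exact price of unstructured serial correlation (Theorems \ref{thm2} and \ref{thm3}). The lower bound holds within the assumptions of \cite{YHZZ}. Under those assumptions alone, no tuning rule can improve the rate while keeping the risk below that of PCA. Finally, for white Gaussian errors we give a closed-form estimator that dominates PCA without any requirement that the dimensions be large (Theorem \ref{thm4}).

We write $\|A\|$, $\|A\|_F$ and $\|A\|_*$ for the spectral, Frobenius and nuclear norms, $\sigma_j(A)$ for the $j$-th largest singular value, and $\langle A,B\rangle=\tr(A^\top B)$. The symbol $\preceq$ is the semidefinite order, $x_+=\max(x,0)$, and $\one$ is the vector of ones. All projections are orthogonal, and ties are broken measurably.

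Section \ref{sec2} sets up the model and Section \ref{sec3} defines the estimators. Section \ref{sec4} states the results, Section \ref{sec5} discusses the constants, and Section \ref{sec6} concludes. The proofs are in the appendix.

\section{Model Setting}\label{sec2}

\subsection{Preliminary}

We observe the $T\times p$ matrix
\[
X=C+E,\qquad C=FB^\top,\qquad \rank(C)\le r<T\le p,
\]
where $F$ holds the factors, $B$ the loadings and $E$ the errors. We treat $C$ as deterministic. Random factors that are independent of $E$ are covered by conditioning. The risk of an estimator is $R(\hat C)=\E\|\hat C-C\|_F^2$, which is $pT$ times its mean squared error.

Let $\lambda_1\ge\dots\ge\lambda_T$ be the eigenvalues of $XX^\top$, and let $P_0$ project onto the leading $r$ eigenvectors. The PCA estimator is $\hat C_0=P_0X$. For a symmetric $p\times p$ matrix $Q$, put
\[
\Gamma(Q)=\E(EQE^\top).
\]
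Thus $p^{-1}\Gamma(I)$ is the serial covariance matrix of the errors, averaged over the series.

\subsection{Network information as a dictionary of filters}

A \emph{filter} is a symmetric $p\times p$ matrix $W$ with $0\preceq W\preceq I$. Let $\mathcal L$ be the Laplacian of a given network, with eigenvalues $0=\tau_1\le\dots\le\tau_p$ and orthonormal eigenvectors $v_1,\dots,v_p$. A filter is \emph{monotone} if $W=\sum_jw_jv_jv_j^\top$ with $w_1\ge\dots\ge w_p$. The estimators of \cite{YHZZ} are $P_WXW$, where $P_W$ projects onto the leading $r$ eigenvectors of $XWX^\top$. The Laplacian penalty has $w_j=(1+\alpha\tau_j)^{-1}$. The Projection penalty has $w_j=1$ for $j\le m$ and $w_j=(1+\alpha)^{-1}$ otherwise.

Let $\cP$ be the set of $T\times T$ projections of rank at most $r$. For $P\in\cP$ define
\begin{equation}\label{rho}
\begin{split}
L(P,W)&=\|PXW-C\|_F^2,\\
\rho(P,W)&=\|(I-P)C\|_F^2+\|PC(I-W)\|_F^2+\tr\{P\Gamma(W^2)\}.
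\end{split}
\end{equation}
For deterministic $P$ we have $\rho(P,W)=\E L(P,W)$. The \emph{oracle risk} of $W$ is $\rho^*(W)=\min_{P\in\cP}\rho(P,W)$. It is at most the risk of using $W$ when the true factors are known.

A \emph{dictionary} is a finite family of deterministic filters $W_a$, with costs $x_a\ge0$ such that $\sum_ae^{-x_a}\le1$. The filters need not commute. They may come from several networks, from covariates or from candidate groupings of the series.

\section{Adaptive estimation}\label{sec3}

The procedure uses constants $\eta\in(0,1/16]$, $\gamma>0$ and $\delta>0$, whose choice is described in Section \ref{sec5}. It has a \emph{stationary version}, for stationary errors, and a \emph{bounded version}, for errors with known bounds on the serial covariance.

\subsection{A $C_L$ criterion for dependent errors}

We first prepare the dictionary. Delete the filters with $x_a>\delta p$. If $\tr\{(I-W_a)^2\}<\eta p$, replace $W_a$ by $I$. Otherwise set the eigenvalues of $W_a$ that are below $\eta$ to zero. Finally, add the filters $0$ and $I$, each with cost zero. The rest of the construction uses this prepared dictionary.

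For a symmetric $T\times T$ matrix $S$, let $\Phi(S)$ be the symmetric Toeplitz matrix whose entry at lag $k\ge0$ is
\[
\Big(1-\frac k\ell\Big)_+\frac1T\sum_{t=1}^{T-k}S_{t,t+k},\qquad \ell=\lceil\eta^{-2}\rceil .
\]
These are the Newey--West weights \cite{NW}. With $K$ and $\kappa$ as in Section \ref{sec41}, set
\[
\begin{array}{llll}
\text{stationary version:}&\hat\Gamma(W)=\Phi\{(I-P_W)XWX^\top\},&\hat\Gamma_0=\hat\Gamma(I),&h=1;\\[2pt]
\text{bounded version:}&\hat\Gamma(W)=K\tr(W)I,&\hat\Gamma_0=pI,&h\in(0,1],\ h<2/\kappa.
\end{array}
\]
In the stationary version each filter uses its own residuals. This keeps the signal from leaking into $\hat\Gamma(W)$, even when PCA misses the factors. Define
\[
J(P,W)=\|X-PXW\|_F^2+2\tr\{P\hat\Gamma(W)\},\qquad
\hat J=\min_{P\in\cP,\,a}\{J(P,W_a)+\gamma x_a\}.
\]
A minimizer $(\hat P,\hat a)$ gives the \emph{pilot estimator} $\tilde C=\hat PXW_{\hat a}$. For fixed $W$ the minimization is explicit: among the leading $r$ eigenvectors of
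\[
X(2W-W^2)X^\top-2\hat\Gamma(W),
\]
keep those with positive eigenvalues.

\subsection{A Stein fallback}

Any selection rule occasionally picks a bad filter. If it returned PCA the rest of the time, nothing would pay for these mistakes. We therefore replace PCA by an estimator with a small but certain gain. Put $f(Y)=(YY^\top+pI)^{-1}Y$ and $H_a=I-W_a$, and define
\[
\hat C_S=\hat C_0-\eta^2\sum_ae^{-x_a}G_a,\qquad G_a=p\,f(\hat C_0H_a)H_a .
\]
Each $G_a$ is a correction of Efron--Morris type \cite{EM}, with a constant added to the denominator as in \cite{Stein56}. It acts on the part of $\hat C_0$ that the filter $W_a$ would remove.

Let $\Delta=\tilde C-\hat C_0$ and $J_0=\|X-\hat C_0\|_F^2+2\tr(P_0\hat\Gamma_0)$. The final estimator is
\begin{equation}\label{final}
\hat C=\begin{cases}\hat C_0+h\Delta&\text{on the event }\cA=\big\{\hat J\le J_0+(1-h)\|\Delta\|_F^2-\sqrt\eta\,p\big\},\\ \hat C_S&\text{otherwise.}\end{cases}
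\end{equation}
For $h=1$, the pilot is used when its criterion beats that of PCA by $\sqrt\eta\,p$. The idea of following a rejected pretest by Stein shrinkage is due to \cite{SMR}, and shrinkage towards several targets to \cite{George}. Here the gain of $\hat C_S$ decays polynomially in the distance from $C$ to the targets, while the chance of a harmful acceptance decays exponentially in that distance.

\subsection{A closed-form solution for white noise}

Suppose that the errors are independent $\mathcal N(0,\sigma^2)$ with $\sigma^2$ known. Let $\Pi_k$ be mutually orthogonal projections of ranks $n_k$, for example onto blocks of consecutive eigenvectors of $\mathcal L$. Define
\begin{equation}\label{closed}
\hat C_{\rm cf}=\hat C_0-\sum_k\beta_k\hat C_0\Pi_k,\qquad \beta_k=\min\Big(1,\frac{c_k}{s_k}\Big),\qquad
c_k=\sigma^2\Big(rn_k-\frac{2\lambda_r}{\lambda_r-\lambda_{r+1}}\Big)_+,
\end{equation}
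where $s_k=\|\hat C_0\Pi_k\|_F^2$. We set $c_k=0$ if $\lambda_r=\lambda_{r+1}$, and $\beta_k=0$ if $c_k=0$. With observed factors, the James--Stein constant would be $\sigma^2(rn_k-2)$. The eigenvalue ratio is the only adjustment needed for estimating them.

\section{Theoretical results}\label{sec4}

\subsection{Assumptions}\label{sec41}

Fix $K\ge1$, and write $e_t^\top$ for the $t$-th row of $E$.

\begin{description}
\item[Assumption A] ${\rm vec}(E)=\Psi\varepsilon$, where $\varepsilon$ is a finite or infinite sequence of independent variables with mean $0$, variance $1$ and sub-Gaussian norm at most $K$. The matrix $\Psi$ is deterministic and unknown, and $K^{-1}I\preceq\Psi\Psi^\top\preceq KI$.
\item[Assumption B1] $\E(e_te_s^\top)=\Sigma_{t-s}$, where $\sum_k|k|\,\|\Sigma_k\|\le K$.
\item[Assumption B2] $I\preceq p^{-1}\Gamma(I)\preceq\kappa I$ for a known $\kappa\ge1$.
\end{description}

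Assumption A includes the separable dependence $E=P_1\mathcal EP_2$ of \cite{YHZZ}, and also non-separable dependence. It asks for sub-Gaussian tails, where \cite{YHZZ} asks for four moments. Assumptions B1 and B2 are alternatives. The first is stationarity with short memory, and it does not limit the condition number to any particular value. The second allows any serial covariance between two known bounds, after the data are scaled so that the lower bound is one.

\subsection{Dominance and the oracle inequality}

\begin{theorem}\label{thm1}
Fix $r$, $K$ and $\epsilon>0$. There are positive constants $\eta,\gamma,\delta,c,M$, depending only on $(r,K,\epsilon)$, with the following property. Suppose that Assumptions A and B1 hold, $T\ge M$ and $p\ge MT$. Then, for every dictionary and every $C$ of rank at most $r$, the stationary version of \eqref{final} satisfies
\begin{align}
R(\hat C)&\le R(\hat C_0)-\frac{c\,p^2}{p+\sigma_r^2(C)},\label{dom}\\
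R(\hat C)&\le\min_a\big\{(1+\epsilon)\rho^*(W_a)+M(T+x_a)\big\}.\label{oracle}
\end{align}
The minimum is over the original dictionary.
\end{theorem}

Inequality \eqref{dom} has no remainder, and it holds however wrong the dictionary is. The condition $p\ge MT$ covers the whole range in which a faster rate is possible. When $p\lesssim T$, PCA already has risk $O(T)$, and Corollary \ref{cor2} shows that this order cannot be improved.

For a single network, take the monotone filters whose eigenvalues lie in $\{0,1/N,\dots,1\}$, and give a filter of rank $m$ the cost $(N+1)\log(m+2)$. There are at most $(p+1)^N$ of them, so the estimator can be computed in polynomial time for fixed $N$.

\begin{corollary}\label{cor1}
For suitable $N$ and constants depending only on $(r,K,\epsilon)$, the following holds for every network under the conditions of Theorem \ref{thm1}. The estimator satisfies \eqref{dom}, and for every monotone filter $W$,
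\begin{equation}\label{mono}
R(\hat C)\le(1+\epsilon)\,\E\min_{P\in\cP}\|PXW-C\|_F^2+MT .
\end{equation}
\end{corollary}

The right side covers both estimators of \cite{YHZZ} at their risk-optimal tuning, and every other way of estimating the factors. If $F^\top F=TI_r$, then taking $P$ to be the projection onto the factors gives
\[
\frac{R(\hat C)}{pT}\lesssim\inf_{W\text{ monotone}}\Big\{\frac1p\|(I-W)B\|_F^2+\frac{\tr(W^2)}{pT}\Big\}+\frac1p .
\]
This is the rate for common components in \cite[Theorem 4.1]{YHZZ}, now attained from the data and without strong factors. Since $\hat C$ has rank at most $r$, we may write $\hat C=\hat F\hat B^\top$ with $\hat F^\top\hat F=TI_r$. The same bound then holds for $p^{-1}\E\|\hat B-BF^\top\hat F/T\|_F^2$.

\begin{corollary}\label{cor2}
For $s\ge0$, let $\mathcal C(s)=\{C:\rank(C)\le r,\ \tr(C\mathcal LC^\top)\le s\}$ and $m_s=\max\{m:m\tau_m\le s\}$. For every network and every $s$, the estimator of Corollary \ref{cor1} has risk at most $M(T+m_s)$ on $\mathcal C(s)$. With independent standard Gaussian errors, every estimator has maximal risk at least $c(T+m_s)$ on $\mathcal C(s)$, for an absolute $c>0$.
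\end{corollary}

Theorem \ref{thm1} also covers information that no single spectral filter can use. A choice among $n$ networks adds $\log n$ to the costs. Projections onto sieve spaces of covariates cover Projected-PCA \cite{FLW}. Projections onto the span of $v_1,\dots,v_m$ and $k$ coordinate vectors allow the network to be arbitrarily wrong at $k$ unknown nodes, at an extra cost $O(k\log p)$. In the last example the search is combinatorial.

\subsection{The price of unstructured serial correlation}

\begin{theorem}\label{thm2}
Fix $r$, $K$, $\kappa$ and $h\in(0,1]$ with $h<2/\kappa$. There are positive constants $\eta,\gamma,\delta,c,M$, depending only on $(r,K,\kappa,h)$, with the following property. Suppose that Assumptions A and B2 hold and $p\ge MT$. Then, for every dictionary and every $C$ of rank at most $r$, the bounded version of \eqref{final} satisfies \eqref{dom} and
\[
R(\hat C)^{1/2}\le(1-h)R(\hat C_0)^{1/2}+M\min_a\{\rho^*(W_a)+T+x_a\}^{1/2}.
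\]
\end{theorem}

For $\kappa<2$ we may take $h=1$. This gives exact dominance together with the oracle rate, even for fixed $T$. The next theorem shows that the restriction on $h$ is sharp.

Let $\mathcal M_1$ be the class of one-factor models $X=Fb^\top+\Sigma^{1/2}Z$ with the following properties. The entries of $Z$ are independent standard Gaussian, $I\preceq\Sigma\preceq\kappa I$, and $\max_j|b_j-1|\le(\log p/T)^{1/4}$. The factor $F\in\{-1,1\}^T$ is random, centered and independent of $Z$, with $\E(FF^\top)\preceq2I$. Risks now include the average over $F$. Let $\mathcal M_0$ be the subclass with $b=\one$. On $\mathcal M_0$ every connected network is exactly right, and oracle tuning gives risk $O(T)$.

\begin{theorem}\label{thm3}
Fix $\kappa>1$ and $r=1$. Let $T$ run through powers of two, with $p/T\to\infty$ and $T/\log p\to\infty$. For any sequence of estimators, put
\[
q_i=\limsup\ \sup_{\mathcal M_i}\frac{R(\hat C)}{R(\hat C_0)},\qquad i=0,1.
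\]
Then
\begin{equation}\label{tradeoff}
q_1\ge1-\frac1\kappa+\kappa\Big(1-\frac1\kappa-\sqrt{q_0}\Big)_+^2 .
\end{equation}
In particular, $q_0=0$ forces $q_1\ge\kappa-1$. Among sequences with $q_1\le1$, the infimum of $q_0$ equals $(1-2/\kappa)_+^2$.
\end{theorem}

The models in $\mathcal M_1$ satisfy Assumptions A--D of \cite{YHZZ}. For $\kappa>2$, any rule that improves the rate under a correct network must therefore lose to PCA by a constant factor somewhere in that setting. This does not contradict the theorems of \cite{YHZZ}, which concern rates under oracle tuning. The harmful networks are those that are almost right: their errors, of order $T^{-1/2}$ per loading, can be confused with noise that moves together with the factor.

\subsection{Dominance in small dimensions}

\begin{theorem}\label{thm4}
Let the errors be independent $\mathcal N(0,\sigma^2)$ and $r<T\le p$. For every matrix $C$, of any rank, the estimator \eqref{closed} satisfies
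\[
R(\hat C_{\rm cf})\le R(\hat C_0)-\sum_k\E\max_{0\le\beta\le1}(2\beta c_k-\beta^2s_k).
\]
The sum is strictly positive whenever $rn_k\ge3$ for some $k$.
\end{theorem}

\section{Tuning parameters}\label{sec5}

The data choose the filter, which includes the shrinkage level $\alpha$ and the truncation level $m$ of \cite{YHZZ}. The remaining constants are chosen in order: $\eta$ small, then $\gamma$ large, then $\delta$ small. They do not depend on $C$, on the dictionary or on the dimensions, and they depend on the error law only through the bounds in the assumptions.

In Theorem \ref{thm1}, knowledge of $K$ can be removed asymptotically. Let $M_n$ be the constant for $K=n$ and $\epsilon=1/n$. Use the corresponding estimator, with $n\to\infty$ so slowly that $M_n\le\min(T,p/T)$. For each fixed $K$, this estimator strictly dominates PCA once $\min(T,p/T)$ is large. It satisfies \eqref{oracle} with leading constant $1+o(1)$, and with a remainder constant that grows as slowly as one wishes.

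The number $r$ need only be an upper bound on the number of factors. The benchmark in \eqref{dom} is PCA with the same $r$. The benchmark in \eqref{mono} includes all smaller ranks.

\section{Conclusions and discussions}\label{sec6}

Under stationary errors, auxiliary information can be added to a factor model at no cost in risk, while nearly all of its oracle benefit is kept. Under unstructured serial correlation, a harmless improvement in rate requires the serial covariance to be known within a factor of two.

The results have limits. They concern the squared error of the common components, and we do not claim dominance for other losses. The constants in Theorems \ref{thm1} and \ref{thm2} are not optimized and are likely to be large, and we report no numerical study. Only Theorem \ref{thm4} is explicit in small samples. It remains open whether \eqref{dom} and \eqref{mono} can hold together under four moments.

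\appendix
\section*{Appendix}

Section \ref{appA} proves Theorems \ref{thm1} and \ref{thm2} together, and then the corollaries. Section \ref{appB} proves Theorem \ref{thm3}, and Section \ref{appC} proves Theorem \ref{thm4}.

\section{Proofs of Main Theorems}\label{appA}

Assumption A holds throughout. The stationary version is studied under B1 with $T\ge\ell^2$, and the bounded version under B2. In this section $M$ denotes a constant that depends only on $r$ and $K$, and in the bounded version on $\kappa$ and $h$. The positive constants $M_\eta$ and $c_\eta$ may also depend on $\eta$. They all may change from line to line, and none depends on $\delta$. We take $\eta$ sufficiently small and $p\ge M_\eta T$.

For a unit vector $u$ we have $u^\top\Gamma(Q)u=\tr\{(Q\otimes uu^\top)\Psi\Psi^\top\}$. Hence, for $Q\succeq0$ and for $P\ne0$,
\begin{equation}\label{gam}
K^{-1}\tr(Q)I\preceq\Gamma(Q)\preceq K\tr(Q)I,\qquad \tr(W^2)\le K\rho(P,W).
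\end{equation}

\begin{lemma}\label{lemconc}
Let $Q$ be symmetric with $\|Q\|\le1$, and let $x\ge0$. With probability at least $1-2e^{-x}$,
\[
\|EQE^\top-\Gamma(Q)\|\le M\big(\|Q\|_F\sqrt{T+x}+T+x\big).
\]
\end{lemma}
\begin{proof}
The Hanson--Wright inequality \cite{RV} states that
\[
|\varepsilon^\top A\varepsilon-\E\varepsilon^\top A\varepsilon|\le M(\|A\|_F\sqrt y+\|A\|y)
\]
with probability at least $1-2e^{-y}$. It extends to infinite sequences by truncation. Apply it to $A=\Psi^\top(Q\otimes uu^\top)\Psi$, for which $\|A\|\le K$ and $\|A\|_F\le K\|Q\|_F$. Take $y=x+T\log9$, and take a union bound over $u$ in a $1/4$-net of the unit sphere with at most $9^T$ points. The norm of a symmetric matrix is at most twice its largest absolute quadratic form on such a net.
\end{proof}

For a filter $W$, let $V_W$ project onto the span of the rows of $C$, $CW$ and $CW^2$. Its rank is at most $3r$. Let $\xi(W)$ be the smallest $\xi\ge T$ such that
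\[
\|EQE^\top-\Gamma(Q)\|\le\|Q\|_F\sqrt\xi+\xi\qquad\text{for }Q\in\{W,W^2,V_W\}.
\]
By Lemma \ref{lemconc}, there is $M_0=M_0(K)$ with $\Pr\{\xi(W)>M_0(T+x)\}\le6e^{-x}$. Put $\zeta=\max_a\{\xi(W_a)-M_0x_a\}$, where the maximum is over the prepared dictionary. That dictionary has $\sum_ae^{-x_a}\le3$, so
\begin{equation}\label{zeta}
\zeta\ge\xi(I)\ge T,\qquad \Pr\{\zeta>M_0(T+x)\}\le18e^{-x},\qquad \E\zeta^2\le MT^2 .
\end{equation}

\begin{lemma}\label{lemprep}
If the preparation turns $W$ into $W'$, then $\rho(P,W')\le(1+4K^2\sqrt\eta)\rho(P,W)$ for all $P\in\cP$. Every prepared filter satisfies $\tr(W')\le\eta^{-1}\tr(W'^2)$, and either $W'=I$ or $\tr\{(I-W')^2\}\ge\eta p$.
\end{lemma}
\begin{proof}
The second sentence is immediate from the construction. If small eigenvalues are set to zero, then $W'^2\preceq W^2$ and $(I-W')^2\preceq(1-\eta)^{-2}(I-W)^2$, and the claim follows from \eqref{rho}. If $W$ is replaced by $I$, then $\tr(I-W^2)\le2\tr(I-W)\le2\sqrt\eta\,p$, so $\tr(W^2)\ge p/2$. By \eqref{gam}, $\Gamma(I-W^2)\preceq4K^2\sqrt\eta\,\Gamma(W^2)$, which gives the claim.
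\end{proof}

Let $J^\circ(P,W)=\|X-PXW\|_F^2+2\tr\{P\Gamma(W)\}$ be the criterion with the true covariance.

\begin{lemma}\label{lemloss}
For every filter $W$, simultaneously for all $P\in\cP$,
\[
|L-\rho|+\big|J^\circ-\|E\|_F^2-L\big|\le M(\sqrt{\rho\xi}+\xi),
\]
where $L$, $\rho$ and $J^\circ$ are evaluated at $(P,W)$, and $\xi=\xi(W)$. Consequently $\rho\le2L+M\xi$, and the left side is at most $\eta L+M_\eta\xi$.
\end{lemma}
\begin{proof}
Put $\Theta=PCW-C$. Then $\|\Theta\|_F^2\le\rho$ and $PXW-C=\Theta+PEW$. Expanding the squares gives
\begin{align*}
L-\rho&=2\langle P\Theta W,E\rangle+\tr\big[P\{EW^2E^\top-\Gamma(W^2)\}\big],\\
J^\circ-\|E\|_F^2-L&=-2\langle\Theta,E\rangle-2\tr\big[P\{EWE^\top-\Gamma(W)\}\big].
\end{align*}
The rows of $\Theta$ and of $P\Theta W$ lie in the range of $V_W$, and $\|EV_W\|_F^2\le3r\|EV_WE^\top\|\le M\xi$. So both inner products are at most $M\sqrt{\rho\xi}$ in absolute value. The traces vanish if $P=0$. Otherwise they are bounded by $r(\|W\|_F\sqrt\xi+\xi)$, and $\|W\|_F^2\le K\rho$ by \eqref{gam}. The consequences follow from $2\sqrt{\rho\xi}\le t\rho+\xi/t$ for $t>0$.
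\end{proof}

Write $L_0$, $L_S$, $\tilde L$ and $\hat L$ for the squared errors of $\hat C_0$, $\hat C_S$, $\tilde C$ and $\hat C$. Weyl's inequality gives $\lambda_{r+1}\le\|E\|^2$. Thus $\|\hat C_0-C\|\le2\|E\|$ and $L_0\le8r\|E\|^2$. Also $p\le K\rho(P_0,I)$ by \eqref{gam}. Finally $\|G_a\|_F^2\le rp$, because $G_a$ has rank at most $r$ and $\|f(Y)\|\le p^{-1/2}$. With Lemma \ref{lemloss}, these facts give
\begin{equation}\label{basic}
\|E\|^2+L_0\le M(p+\zeta),\qquad p\le M(L_0+\zeta),\qquad |L_S-L_0|\le M\eta^2(p+\zeta).
\end{equation}

\begin{lemma}\label{lemhac}
In the stationary version, $|J-J^\circ|\le M\eta L+M_\eta\xi(W)$ for every prepared filter $W$ and every $P\in\cP$.
\end{lemma}
\begin{proof}
We may assume $P\ne0$. The sum of $S$ along any diagonal is at most $\|S\|_*$ in absolute value, and $\sum_{k\in\mathbb Z}(1-|k|/\ell)_+=\ell$. Bounding the spectral norm by the largest absolute row sum gives
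\[
\|\Phi(S)\|\le\ell\|S\|_*/T\le\ell\|S\|.
\]
Put $S_1=(I-P_W)XWX^\top$, $S_0=EWE^\top$ and $d=\|W\|_F\sqrt\xi+\xi$. Both matrices are positive semidefinite, and $\|S_1\|=\sigma_{r+1}^2(XW^{1/2})\le\|S_0\|$ by Weyl's inequality. Moreover,
\[
S_1-S_0=-P_WXWX^\top+CWX^\top+EWC^\top
\]
has rank at most $3r$. Therefore, whatever the size of $C$,
\[
\|\Phi(S_1-S_0)\|\le\frac{3r\ell}T\|S_0\|\le\frac{3r}\ell\{K\tr(W)+d\},\qquad \|\Phi\{S_0-\Gamma(W)\}\|\le\ell d .
\]
Under B1 the matrix $\Gamma(W)$ is Toeplitz, and its entry at lag $k$ is at most $\tr(W)\|\Sigma_k\|$ in absolute value. The map $\Phi$ multiplies this entry by $(1-|k|/\ell)_+(1-|k|/T)$, which is within $2|k|/\ell$ of one. So $\|\Phi\{\Gamma(W)\}-\Gamma(W)\|\le2K\tr(W)/\ell$. Adding the three bounds, and using Lemma \ref{lemprep} and \eqref{gam},
\[
\|\hat\Gamma(W)-\Gamma(W)\|\le M\eta^2\tr(W)+M\ell d\le M\eta\rho+M_\eta\xi .
\]
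It remains to use $\rho\le2L+M\xi$.
\end{proof}

\begin{lemma}\label{lempilot}
There are $\theta=M\eta$ and a choice $\gamma=M_\eta$ such that $\Omega=\hat J-\|E\|_F^2+\gamma\zeta$ satisfies, for all $P\in\cP$ and all prepared $W_a$,
\begin{gather}
(1-\theta)\tilde L\le\Omega\le\chi L(P,W_a)+2\gamma(\zeta+x_a),\label{pilot}\\
(\chi_0-\theta)L_0-\gamma\zeta\le J_0-\|E\|_F^2\le(1+\theta)L_0+\gamma\zeta.\label{J0}
\end{gather}
Here $(\chi,\chi_0)=(1+\theta,1)$ in the stationary version, and $(\chi,\chi_0)=(M_\eta,2/\kappa-1)$ in the bounded version.
\end{lemma}
\begin{proof}
In the bounded version, \eqref{gam} and Lemma \ref{lemprep} give $0\le J-J^\circ\le2rK^2\rho/\eta$. In the stationary version we use Lemma \ref{lemhac}. Since $\xi(W_a)\le\zeta+M_0x_a$, Lemma \ref{lemloss} shows in both cases that, for suitable $\theta$ and $\gamma$,
\[
(1-\theta)L(P,W_a)-\gamma(\zeta+x_a)\le J(P,W_a)-\|E\|_F^2\le\chi L(P,W_a)+\gamma(\zeta+x_a).
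\]
The left inequality at $(\hat P,\hat a)$, and the right inequality with the minimality of $\hat J$, give \eqref{pilot}. In the stationary version, \eqref{J0} is the case $(P_0,I)$.

In the bounded version, $J_0=J^\circ(P_0,I)-2(t-rp)$, where $t=\tr\{P_0\Gamma(I)\}$ lies in $[rp,\kappa rp]$. Thus $0\le t-rp\le(1-1/\kappa)\rho(P_0,I)$. Lemma \ref{lemloss} now gives \eqref{J0}, after enlarging $\theta$ and $\gamma$ if needed.
\end{proof}

The next lemma is the source of exact dominance. It is a Stein effect for PCA that needs neither Gaussian errors nor an eigenvalue gap.

\begin{lemma}\label{lemstein}
Let $H$ be a filter with $\tr(H^2)\ge\eta p$. Put $G=pf(\hat C_0H)H$ and $\mu^2=p+\sigma_r^2(CH)$. Then
\[
\E\|G\|_F^2\le\frac{Mp^2}{\mu^2},\qquad \E\langle G,\hat C_0-C\rangle\ge\frac{\eta p^2}{M\mu^2}.
\]
\end{lemma}
\begin{proof}
Put $Y=\hat C_0H$, $Y_0=CH$, $\hat\mu^2=p+\sigma_r^2(Y)$ and $\nu=1+2\|E\|/\sqrt p$. We have $|\hat\mu-\mu|\le\|Y-Y_0\|\le2\|E\|$, and both $\mu$ and $\hat\mu$ are at least $\sqrt p$. Hence $\nu^{-1}\le\hat\mu/\mu\le\nu$. Lemma \ref{lemconc} gives $\E\nu^6\le M$.

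Both $Y$ and $Y_0$ have rank at most $r$, so each of their nonzero singular values is at least the $r$-th. It follows that $\|f(Y)\|\le1/\hat\mu$ and $\|f(Y_0)\|\le1/\mu$. Thus $\|G\|_F^2\le rp^2\nu^2/\mu^2$, which proves the first claim.

The columns of $G$ lie in the range of $P_0$, so $\langle G,\hat C_0-C\rangle=\langle G,E\rangle$. Let $S=P_0(YY^\top+pI)^{-1}$. This matrix is positive semidefinite, with rank $r$ and norm $\hat\mu^{-2}$. Also $f(Y)=SXH=SY_0+SEH$. Therefore
\begin{equation}\label{three}
p^{-1}\langle G,E\rangle=\tr(SEH^2E^\top)+\langle f(Y_0),EH\rangle+\langle SY_0-f(Y_0),EH\rangle .
\end{equation}
By \eqref{gam}, the first term is at least
\[
\frac{\eta p}{K\nu^2\mu^2}-\frac{r\nu^2}{\mu^2}\|EH^2E^\top-\Gamma(H^2)\|.
\]
By Jensen's inequality, the Cauchy--Schwarz inequality and Lemma \ref{lemconc}, its mean is at least $(\eta p/M-M\sqrt{pT})/\mu^2$. The second term in \eqref{three} has mean zero.

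For the third term, let $V$ project onto the row space of $Y_0$. Since $f(Y_0)=Y_0(Y_0^\top Y_0+pI)^{-1}$, we have the identity
\[
f(Y)-f(Y_0)=p(YY^\top+pI)^{-1}(Y-Y_0)(Y_0^\top Y_0+pI)^{-1}-f(Y)(Y-Y_0)^\top f(Y_0).
\]
Here $\|p(YY^\top+pI)^{-1}\|\le1$ and $\|(Y_0^\top Y_0+pI)^{-1}V\|\le\mu^{-2}$. The rows of $SY_0-f(Y_0)$ lie in the range of $V$, so this matrix equals $\{f(Y)-f(Y_0)-SEH\}V$. Its norm is therefore at most
\[
\frac{2\|E\|}{\mu^2}+\frac{2\|E\|}{\mu\hat\mu}+\frac{\|E\|}{\hat\mu^2}\le\frac{3\nu^3\sqrt p}{\mu^2}.
\]
In the inner product we may replace $EH$ by $EHV$, and $\E\|EHV\|_F^2\le KrT$. So the third term has mean at most $M\sqrt{pT}/\mu^2$ in absolute value. The second claim follows because $p\ge M_\eta T$.
\end{proof}

For each prepared $W_a\ne I$, put $\mu_a^2=p+\sigma_r^2(CH_a)$, and let $\mu_*$ be the smallest $\mu_a$. The zero filter is among these, so $\mu_*^2\le p+\sigma_r^2(C)$. Note that $\mu_*$ is deterministic.

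\begin{lemma}\label{lemaccept}
On the event $\cA$,
\[
\hat L-L_S\le M_\eta\zeta-\tfrac12h\sqrt\eta\,p\qquad\text{and}\qquad\mu_*\le M_\eta(p+\zeta).
\]
\end{lemma}
\begin{proof}
On $\cA$, Lemma \ref{lempilot} gives
\begin{equation}\label{acc}
(1-\theta)\tilde L\le(1+\theta)L_0+(1-h)\|\Delta\|_F^2+2\gamma\zeta-\sqrt\eta\,p .
\end{equation}
Since $\|\Delta\|_F^2\le(1+h)\tilde L+(1+1/h)L_0$, we have $(1-h)\|\Delta\|_F^2\le(1-h^2)\tilde L+L_0/h$. For $\theta\le h^2/2$, \eqref{acc} and \eqref{basic} then yield $\tilde L\le Mp+M_\eta\zeta$. Using \eqref{acc} once more,
\[
\hat L-L_0=h\{\tilde L-L_0-(1-h)\|\Delta\|_F^2\}\le h\{\theta(\tilde L+L_0)+2\gamma\zeta-\sqrt\eta\,p\}\le M\eta p+M_\eta\zeta-h\sqrt\eta\,p .
\]
The first claim follows from \eqref{basic} when $\eta$ is small.

For the second claim, suppose first that $W_{\hat a}\ne I$. Then
\[
\|CH_{\hat a}\|_F\le\|\hat PCW_{\hat a}-C\|_F\le\tilde L^{1/2}+\sqrt r\|E\|,
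\]
so $\mu_*^2\le\mu_{\hat a}^2\le M_\eta(p+\zeta)$.

Suppose now that $W_{\hat a}=I$. Put $X_\perp=X-\hat C_0$ and $d=\|(I-\hat P)P_0\|_F^2$. Since $\rank(\hat P)\le\rank(P_0)$, we have $\|\hat P(I-P_0)\|_F^2\le d$ and $\|\hat P-P_0\|_*\le2\sqrt{rd}$. From $\Delta=\hat PX_\perp-(I-\hat P)\hat C_0$ and $\hat C_0X_\perp^\top=0$ we obtain $\|\Delta\|_F^2\ge\lambda_rd$ and
\[
\|X-\tilde C\|_F^2-\|X_\perp\|_F^2=\|\Delta\|_F^2-2\|\hat PX_\perp\|_F^2\ge\|\Delta\|_F^2-2\lambda_{r+1}d .
\]
In both versions $\hat\Gamma(I)\succeq\hat\Gamma_0$. Hence the definition of $\cA$ implies
\[
\sqrt\eta\,p+(h\lambda_r-2\lambda_{r+1})d\le4\|\hat\Gamma_0\|\sqrt{rd}.
\]
This forces $d>0$, and the inequality of arithmetic and geometric means gives
\[
h\lambda_r-2\lambda_{r+1}\le\frac{4r\|\hat\Gamma_0\|^2}{\sqrt\eta\,p}.
\]
Finally $\|\hat\Gamma_0\|\le\ell\|E\|^2+p$ and $\lambda_{r+1}\le\|E\|^2$. So $\sigma_r(C)\le\lambda_r^{1/2}+\|E\|\le M_\eta(p+\zeta)$, which bounds $\mu_*$.
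\end{proof}

\begin{proof}[Proof of \eqref{dom} in Theorems \ref{thm1} and \ref{thm2}]
We have $G_a=0$ when $W_a=I$, and Lemma \ref{lemstein} applies to every other prepared filter. Also $\|\sum_ae^{-x_a}G_a\|_F^2\le3\sum_ae^{-x_a}\|G_a\|_F^2$. For small $\eta$ it follows that
\[
R(\hat C_0)-R(\hat C_S)\ge\Big(\frac{\eta^3}M-M\eta^4\Big)\sum_{W_a\ne I}\frac{e^{-x_a}p^2}{\mu_a^2}\ \ge\ \mathcal G:=c_\eta\sum_{W_a\ne I}\frac{e^{-x_a}p^2}{\mu_a^2}.
\]
Since $x_a\le\delta p$, we have $\mathcal G\ge c_\eta e^{-\delta p}p^2/\mu_*^2$.

Outside $\cA$ we have $\hat L=L_S$. On $\cA$, the first claim of Lemma \ref{lemaccept} shows that $\hat L>L_S$ requires $\zeta\ge c_\eta p$. The second claim then gives $\zeta\ge c_\eta(p+\mu_*)$. This level exceeds $2M_0T$ when $p\ge M_\eta T$. By \eqref{zeta} and the Cauchy--Schwarz inequality, there is $c_\eta'>0$ with
\[
\E(\hat L-L_S)_+\le M_\eta\E\big[\zeta\,1\{\zeta\ge c_\eta(p+\mu_*)\}\big]\le M_\eta Te^{-c_\eta'(p+\mu_*)}\le\frac{M_\eta\,p\,e^{-c_\eta'p}}{\mu_*^2}.
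\]
None of these constants depends on $\delta$, so we may now choose $\delta=c_\eta'$. The last bound is then at most $M_\eta\mathcal G/p\le\mathcal G/2$. Hence $R(\hat C_0)-R(\hat C)\ge\mathcal G/2$. The term of the zero filter in $\mathcal G$ gives \eqref{dom}.
\end{proof}

\begin{proof}[Proof of the oracle inequalities in Theorems \ref{thm1} and \ref{thm2}]
If $x_a>\delta p$, then \eqref{dom} and \eqref{basic} give $R(\hat C)\le R(\hat C_0)\le Mp\le Mx_a/\delta$, which suffices. We need only compare with the filters that were kept. Outside $\cA$, \eqref{J0} gives
\begin{equation}\label{rej}
(\chi_0-\theta)L_0+(1-h)\|\Delta\|_F^2\le\Omega+\sqrt\eta\,p .
\end{equation}
By \eqref{basic}, $\sqrt\eta\,p\le M\sqrt\eta L_0+M\zeta$ and $L_S\le(1+M\eta^2)L_0+M\zeta$.

In the stationary version $h=\chi_0=1$. Using \eqref{pilot} on $\cA$ and \eqref{rej} outside it, we find that $\hat L\le(1+M\sqrt\eta)\Omega+M\zeta$ always. Apply the upper bound in \eqref{pilot} with a deterministic $P$, take expectations, and use Lemma \ref{lemprep}. This gives
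\[
R(\hat C)\le(1+M\sqrt\eta)\rho^*(W_a)+M_\eta(T+x_a)
\]
for the original filter $W_a$. Choosing $\eta$ with $M\sqrt\eta\le\epsilon$ proves \eqref{oracle}.

In the bounded version, insert $\|\Delta\|_F^2\ge(1-\eta)L_0-\tilde L/\eta$ into \eqref{rej}. Outside $\cA$ this gives
\[
(2/\kappa-h-M\sqrt\eta)L_0\le\Omega+\tilde L/\eta+M\zeta .
\]
The coefficient on the left is positive for small $\eta$, so $\hat L=L_S\le M_\eta(\Omega+\zeta)$ there. On $\cA$ we have $\hat L^{1/2}\le(1-h)L_0^{1/2}+\tilde L^{1/2}$. In both cases, by \eqref{pilot},
\[
\hat L^{1/2}\le(1-h)L_0^{1/2}+M_\eta\{L(P,W_a)+\zeta+x_a\}^{1/2}.
\]
Minkowski's inequality and Lemma \ref{lemprep} complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
There are at most $(m+1)^{N-1}$ filters of rank $m$ in the dictionary, so $\sum_ae^{-x_a}\le\sum_{m\ge0}(m+2)^{-2}<1$. Let $W$ be monotone, and let $P$ attain $\rho^*(W)$. If $P=0$, let $W'=0$. Otherwise form $W'$ by rounding the eigenvalues of $W$ to multiples of $1/N$, downwards if they are below $1/2$ and upwards if not. The filter $W'$ is monotone, and
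\[
w_j'\le(1+2/N)w_j,\qquad 1-w_j'\le(1+2/N)(1-w_j).
\]
In both cases $\rho(P,W')\le(1+2/N)^2\rho^*(W)$, and by \eqref{gam} the rank $m$ of $W'$ is at most $KN^2\rho(P,W')$. The cost is logarithmic in $m$, so its contribution to \eqref{oracle} is at most $\epsilon\rho(P,W')$ plus a constant. Finally, Lemma \ref{lemloss} gives $\rho^*(W)\le(1+\eta)\min_PL(P,W)+M_\eta\xi(W)$. Take expectations, choose $N$ large, and rescale $\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
In \eqref{mono}, let $W$ project onto $v_1,\dots,v_{m_s}$ and let $P$ project onto the columns of $C$. The variance is at most $rKm_s$. The squared bias is zero if $m_s=p$, and otherwise it is at most $s/\tau_{m_s+1}<m_s+1$. This gives the upper bound.

For a fixed unit vector $u$, the class $\mathcal C(s)$ contains $u(\sum_{j\le m_s}\pm v_j)^\top$ for all choices of signs. Under independent uniform signs, the Bayes risk is $m_s$ times a positive absolute constant. The class also contains $gv_1^\top$ for all $g\in\mathbb R^T$. This is a normal mean problem, with minimax risk $T$.
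\end{proof}

\section{Proof of Theorem \ref{thm3}}\label{appB}

\emph{The risk of PCA.} Take a model in $\mathcal M_1$. Put $u=F/\sqrt T$, $v=b/\|b\|$ and $d=\|(I-P_0)C\|_F$. The matrix $P_0-uu^\top$ has eigenvalues $\pm d/\|C\|$ and zeros. The inequality $\|P_0X\|_F^2\ge\|uu^\top X\|_F^2$ reads
\[
d^2\le-2\langle(I-P_0)C,E\rangle+\tr\{(P_0-uu^\top)EE^\top\},
\]
so $d\le2\|Ev\|+\|E\|^2/\|C\|$. Moreover,
\[
\|\hat C_0-C\|_F\le\|E^\top u\|+d\,(1+\sqrt2\|E\|/\|C\|).
\]
Since $\|C\|^2\asymp pT$, Lemma \ref{lemconc} shows that the last term has second moment $O(T+p/T)=o(p)$. Thus, uniformly on $\mathcal M_1$,
\begin{equation}\label{pcarisk}
R(\hat C_0)\le p\,\E(u^\top\Sigma u)+o(p).
\end{equation}

\emph{Two priors.} Let $g_1,\dots,g_T\in\{-1,1\}^T$ be the columns of a Hadamard matrix. For a set $S$ of indices, let $Q_S$ project onto the span of $\{g_i:i\in S\}$. Draw $S$ uniformly among the sets of size $T/2$, draw $j$ uniformly outside $S$, and put $F=\pm g_j$ with an independent uniform sign. Define
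\[
\begin{array}{lll}
\text{prior 0:}&\Sigma=I+(\kappa-1)Q_{S\cup\{j\}},&b=\one;\\[2pt]
\text{prior 1:}&\Sigma=I+(\kappa-1)Q_S,&b=\one+\vartheta/\sqrt T,
\end{array}
\]
where $\vartheta\sim\mathcal N(0,(\kappa-1)I_p)$ is independent of everything else. Under either prior, given $(\Sigma,b)$, the index $j$ is uniform on a set of at least $T/2$ elements. So $F$ is conditionally centered, with second moment matrix at most $2I$. Prior 0 is therefore a mixture of models in $\mathcal M_0$, and in each of them $u^\top\Sigma u=\kappa$. Prior 1 is a mixture of models with $u^\top\Sigma u=1$. They belong to $\mathcal M_1$ unless $\max_i|\vartheta_i|>(T\log p)^{1/4}$. Since $T/\log p\to\infty$, this event has probability smaller than every power of $p$.

We may assume $q_1<\infty$. Clip the entries of $\hat C$ to $[-2,2]$, which for large $T$ does not increase the risk on $\mathcal M_1$. By the Cauchy--Schwarz inequality, the exceptional event then contributes $o(p)$ to the Bayes risk. By \eqref{pcarisk}, the Bayes risks $\bar R_0$ and $\bar R_1$ under the two priors satisfy
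\begin{equation}\label{bayes}
\bar R_0\le\{q_0+o(1)\}\kappa p,\qquad \bar R_1\le\{q_1+o(1)\}p .
\end{equation}

\emph{The trade-off.} Given $(S,F)$, under both priors the columns of $X-F\one^\top$ are independent centered Gaussian vectors with covariance $I+(\kappa-1)(Q_S+uu^\top)$. So $(S,F,X)$ has the same law under both. Put $y=(X-F\one^\top)^\top u$ and $\alpha=1-1/\kappa$, and note that $\E\|y\|^2=\kappa p$. Under prior 1, $C=F\one^\top+u\vartheta^\top$ and $\Sigma u=u$. Hence, given $(S,F,X)$, the vector $\vartheta$ has law $\mathcal N(\alpha y,\alpha I_p)$. By the triangle inequality in $L^2$,
\[
\bar R_1=\alpha p+\E\|\hat C-F\one^\top-\alpha uy^\top\|_F^2\ge\alpha p+\big(\alpha\sqrt{\kappa p}-\bar R_0^{1/2}\big)_+^2 .
\]
With \eqref{bayes}, this proves \eqref{tradeoff}. If $q_0=0$, the right side of \eqref{tradeoff} is $\kappa-1$. If $q_1\le1$, then \eqref{tradeoff} gives $\sqrt{q_0}\ge1-2/\kappa$.

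\emph{Sharpness.} Apply Theorem \ref{thm2} conditionally on $F$, with the single filter $W=\one\one^\top/p$ at cost zero. By \eqref{dom}, $q_1\le1$. On $\mathcal M_0$ we have $\rho^*(W)\le\kappa$, while $R(\hat C_0)\gtrsim p$ by \eqref{basic}. Since $T=o(p)$, it follows that $q_0\le(1-h)^2$. Now let $h$ increase to $\min(1,2/\kappa)$. \qed

\section{Proof of Theorem \ref{thm4}}\label{appC}

By scaling we may take $\sigma=1$. The matrices $g_k=\beta_k\hat C_0\Pi_k$ are mutually orthogonal, and their columns lie in the range of $P_0$. Hence
\[
R(\hat C_{\rm cf})-R(\hat C_0)=\sum_k\E\big(\beta_k^2s_k-2\langle g_k,E\rangle\big).
\]
The number $\beta_k$ maximizes $2\beta c_k-\beta^2s_k$ on $[0,1]$, so it suffices to prove $\E\langle g_k,E\rangle\ge\E(\beta_kc_k)$. We drop the index $k$ and write $Y=P_0X\Pi$, so that $s=\|Y\|_F^2$. We work with $\beta=\min\{1,c/(s+\iota)\}$ and $g=\beta Y$, where $\iota>0$. Since $\|g\|_F^2\le c\le rn$, the case $\iota=0$ follows by dominated convergence.

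\emph{The divergence.} Let $u_i$ be the eigenvectors of $XX^\top$, and put $\Xi_{ij}=(u_iu_j^\top+u_ju_i^\top)X$ and $\omega=\lambda_r/(\lambda_r-\lambda_{r+1})$. Where $\lambda_r>\lambda_{r+1}$, first-order perturbation of $P_0$ shows that the derivative of $Y$ in a direction $U$ is
\begin{equation}\label{dY}
P_0U\Pi+\sum_{i\le r<j}\frac{\langle\Xi_{ij},U\rangle}{\lambda_i-\lambda_j}\,\Xi_{ij}\Pi .
\end{equation}
Taking the trace gives
\[
\dv Y=rn+\sum_{i\le r<j}\frac{\|\Xi_{ij}\Pi\|_F^2}{\lambda_i-\lambda_j}\ge rn .
\]
For $\Pi=I$ this is the formula of \cite{CST,MCWZ}.

Let $\partial$ denote differentiation in the direction $U=Y$, at a point with simple eigenvalues. For $i\le r<j$ we have $\langle\Xi_{ij},Y\rangle=u_i^\top YX^\top u_j$. The squares of these numbers sum to $\|YX^\top(I-P_0)\|_F^2\le\lambda_{r+1}s$. By \eqref{dY},
\[
\partial s=2s+2\sum_{i\le r<j}\frac{\langle\Xi_{ij},Y\rangle^2}{\lambda_i-\lambda_j}\le2\omega s .
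\]
Also $\partial\lambda_r=2\|\Pi X^\top u_r\|^2\ge0$ and $\partial\lambda_{r+1}=0$. So $\partial c\ge0$, which plays the role of Baranchik's monotonicity condition \cite{Bar}. It follows that $\partial\beta\ge-2\omega\beta$, and almost everywhere
\[
\dv g=\beta\dv Y+\partial\beta\ge\beta(rn-2\omega)=\beta c .
\]

\emph{Stein's identity.} The identity $\E\langle g,E\rangle=\E\dv g$ holds if $g$ is locally absolutely continuous on almost every coordinate line and its partial derivatives are integrable \cite{Stein81}. Our $g$ vanishes near any point with $\lambda_r=\lambda_{r+1}>0$, so it is locally Lipschitz on $\{\lambda_r>0\}$. The complement of this set is a variety of codimension at least two, which almost every coordinate line misses.

Where $c>0$ we have $\omega\le rn/2$. Since $\|\Xi_{ij}\|_F^2=\lambda_i+\lambda_j$, the linear map \eqref{dY} is uniformly bounded there. The function $c$ is Lipschitz in $\sigma_{r+1}(X)/\sigma_r(X)$. Hence, for fixed $\iota$ and fixed dimensions, the partial derivatives of $g$ are $O\{1+1/\sigma_r(X)\}$. Among the first $r$ rows of $X$, let $d_i$ be the distance from row $i$ to the span of the others. Then $1/\sigma_r(X)\le\sum_{i\le r}1/d_i$. Given the other rows, $d_i$ is the length of a shifted standard Gaussian vector of dimension at least two, so $\E(1/d_i)<\infty$. Stein's identity applies, and the risk bound follows.

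If $rn_k\ge3$, then $c_k>0$ on a nonempty open set of matrices. This set has positive probability for every $C$, so the gain is strictly positive. \qed

\end{document}
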